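# Collusion-Free Teaching of Ample Classes Exceeds the VC-Dimension by a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The no-clash teaching dimension NCTD is the smallest number of examples with which a concept class can be taught under Goldman and Mathias's criterion of collusion-freeness. It is at most the VC-dimension for maximum classes, but can be quadratic in the VC-dimension in general. Between these two cases lie the ample (lopsided, extremal) classes, which always have labelled sample compression schemes of size equal to their VC-dimension.

We show that there is a constant $\varepsilon>0$ such that, for every large $d$, some finite ample class of VC-dimension $d$ has $\mathrm{NCTD}\ge(1+\varepsilon)d$. The bound holds even on average over a suitable distribution of target concepts. In particular, ample classes need not have representation maps, which answers a question of Chalopin, Chepoi, Moran and Warmuth. The same lower bound holds for stable sample compression with labels and side information, and for the VC-dimension of every maximum class containing our class.

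## 1. Introduction

Kirkpatrick, Simon and Zilles (2019) showed that a teacher can avoid collusion, in the sense of Goldman and Mathias (1996), exactly when no two concepts are consistent with each other's teaching sets. They introduced the corresponding parameter NCTD and asked whether it is bounded by the VC-dimension, VCD. Two recent preprints report that NCTD can be quadratic in VCD (Benevides et al., 2026; Hanneke and Shaeiri, 2026), matching the upper bound of Hu et al. (2017). It remains to understand which classes can be taught with VCD examples.

The main positive result concerns maximum classes. These have *representation maps*, i.e., non-clashing bijections between concepts and shattered sets (Kuzmin and Warmuth, 2007; Chalopin et al., 2022). Its natural extension would be to *ample* classes (Lawrence, 1983), which are exactly the classes with as many concepts as shattered sets. Chalopin et al. asked whether every ample class has a representation map. This is true for classes with a corner peeling, and Guan (2026) proved it for VC-dimension at most 3. Moreover, every ample class has a labelled compression scheme of size VCD (Moran and Warmuth, 2016).

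A no-clash teacher has much more freedom than a representation map. It may use sets that are not shattered, and it may use the same instances for several concepts. For example, the powerset over $m$ instances has $\mathrm{NCTD}=\lceil m/2\rceil$, although each of its representation maps uses a set of size $m$. The absence of a representation map would therefore not, by itself, refute $\mathrm{NCTD}\le\mathrm{VCD}$ for ample classes.

We show that this inequality fails for ample classes, by a margin linear in VCD. The proof has three parts.

(1) We identify subclasses, called clusters, on which a nearly optimal teacher is forced to select a direction.

(2) We construct ample classes $\mathcal A\subseteq\mathcal C$ whose instances are laid out on a Klein bottle. A teacher that is nearly optimal for both classes would have to choose between "left" and "right" consistently over the whole surface, which is impossible.

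(3) We combine many copies of the pair into a single ample class, in which the losses add up.

The first and third parts adapt three tools of Kirkpatrick et al.: their counting bound, their degree bound, and their proof that the average no-clash teaching dimension is additive. The plan of turning an obstruction for a nested pair into an absolute one by taking many copies follows Duval et al. (2016), who used it, with a different gluing, to disprove the partitionability conjecture. Our proof of ampleness is a local version of Lawrence's argument for convex sets.

## 2. Preliminaries

A concept class $\mathcal C$ is a nonempty set of subsets of a finite domain $\mathcal X$. We identify concepts with their indicator functions. A sample is a set of labelled examples $(x,\ell)\in\mathcal X\times\{0,1\}$. It is consistent with a concept $C$ if $C(x)=\ell$ for each of its examples.

**Definition 1 (Kirkpatrick et al., 2019).** A *teacher mapping* $T$ assigns to each $C\in\mathcal C$ a sample $T(C)$ consistent with $C$. It is *non-clashing* if there are no distinct $C,C'$ such that $T(C)$ is consistent with $C'$ and $T(C')$ is consistent with $C$. $\mathrm{NCTD}(\mathcal C)$ is the minimum of $\max_C|T(C)|$ over all non-clashing $T$.

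We need a weighted version of their average no-clash teaching dimension.

**Definition 2.** For a probability distribution $\mu$ on $\mathcal C$, let $\mathrm{ANCTD}_\mu(\mathcal C)$ be the minimum of $\mathbb E_{C\sim\mu}|T(C)|$ over all non-clashing $T$.

Clearly $\mathrm{NCTD}(\mathcal C)\ge\mathrm{ANCTD}_\mu(\mathcal C)$.

**Remark 3.** Let $T$ be non-clashing on $\mathcal C$, and suppose that all concepts of a subclass agree outside a set $\mathcal Y$. Deleting all examples outside $\mathcal Y$ leaves a non-clashing mapping on that subclass.

**Definition 4.** For $S\subseteq\mathcal X$, an *$S$-cube* is a set of $2^{|S|}$ concepts that agree outside $S$. A class is *ample* if it contains an $S$-cube for every set $S$ that it shatters.

This is equivalent to the counting definition in the introduction (Chalopin et al., 2022, Theorem 3.1). The *free combination* $\mathcal C_1\sqcup\mathcal C_2$ of classes over disjoint domains consists of all unions $C_1\cup C_2$ with $C_i\in\mathcal C_i$. This operation preserves ampleness and adds VC-dimensions.

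Our main result is the following.

**Theorem 5.** *There are $\varepsilon>0$ and $d_0$ such that, for every $d\ge d_0$, there are a finite ample class $\mathcal E$ with $\mathrm{VCD}(\mathcal E)=d$ and a distribution $\nu$ on $\mathcal E$ satisfying*
$$\mathrm{NCTD}(\mathcal E)\ \ge\ \mathrm{ANCTD}_\nu(\mathcal E)\ \ge\ (1+\varepsilon)d .$$

## 3. Lower Bounds for Clusters

A cluster models the cells formed in $\mathbb R^k$ by $k+1$ families of parallel hyperplanes. For $k\in\{6,8\}$ and $M\ge8$, put
$$G_{k,M}=\Big\{n=(n_0,\dots,n_k)\in\mathbb Z^{k+1}\ :\ 1\le n_1,\dots,n_k\le M,\ \ -k\le\sum_{i=0}^k n_i\le 0\Big\}.$$
This set has $(k+1)M^k$ elements. We call $n$ a *top* element if $\sum_i n_i=0$. There are $M^k$ top elements.

**Definition 6.** A *$(k,M)$-cluster* is a family of concepts $C_n$, $n\in G_{k,M}$, together with distinct instances $x_{i,m}$ ($0\le i\le k$, $m\in\mathbb Z$, $|m|\le 9M$) and labels $\ell_0,\dots,\ell_k$, such that

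1. $C_n(x_{i,m})=\ell_i$ if and only if $n_i\ge m$, and
2. the concepts $C_n$ agree on all other instances.

Let $F_n=\{(x_{i,n_i},\ell_i):0\le i\le k\}$. A teacher mapping $T$ is *tight* on the cluster if $T(C_n)\subsetneq F_n$ for some top element $n$.

For each $i$, every $C_n$ takes both labels on the instances $x_{i,m}$, as one sees from $m=\pm9M$.

**Lemma 7.** *Let $T$ be non-clashing on a $(k,M)$-cluster. The average of $|T(C_n)|$ over the cluster is at least $k-O(1/M)$. If $T$ is not tight on the cluster, the average is at least $k+\frac1{18}-O(1/M)$. The implied constants are absolute.*

**Proof.** Write $G=G_{k,M}$. Let $u$ be the number of top elements with $|T(C_n)|\ge k+1$, and let $w$ be the number of top elements with $T(C_n)\not\subseteq F_n$.

By Remark 3, the restriction of $T$ to the $O(M)$ instances $x_{i,m}$ is non-clashing, and hence injective. There are only $O(M^{k-1})$ samples of size less than $k$ over these instances. So all but $O(M^{k-1})$ concepts receive at least $k$ examples, and
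$$\sum_{n}|T(C_n)|\ \ge\ k|G|+u-O(M^{k-1}). \tag{1}$$

Next, let $e_i$ be the $i$th unit vector. If $n$ and $n-e_i$ both lie in $G$, their concepts differ only on $x_{i,n_i}$. One of the two teaching sets must contain an example on this instance, and we charge the pair to that example. No example of any teaching set is charged twice.

There are $kM^k$ such pairs for $i=0$, and $kM^{k-1}(M-1)$ for each $i\ge1$. This makes $k|G|-k^2M^{k-1}$ pairs in total. For a top element $n$, only examples in $F_n$ can be charged. Hence
$$\sum_{n}|T(C_n)|\ \ge\ k|G|+w-k^2M^{k-1}. \tag{2}$$

Either inequality gives the first claim. If $T$ is not tight, then $u+w\ge M^k$, so $\max(u,w)\ge|G|/(2k+2)\ge|G|/18$. This gives the second claim. ∎

## 4. Free Combination with a Budget

In this section, we reduce Theorem 5 to a statement about two nested classes of bounded VC-dimension. The following operation is a combinatorial form of what topologists call a polyhedral product.

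**Definition 8.** Let $\mathcal A\subseteq\mathcal C$ be concept classes, and let $1\le b\le N$. Take $N$ copies of $\mathcal C$ over disjoint domains $\mathcal X_1,\dots,\mathcal X_N$. The class $\mathcal E_{N,b}$ consists of those concepts $C_1\cup\dots\cup C_N$ of their free combination for which at most $b$ of the $C_i$ lie outside $\mathcal A$.

**Lemma 9.** *Suppose that $\mathcal A$ and $\mathcal C$ are ample, $\mathrm{VCD}(\mathcal A)\le6$ and $\mathrm{VCD}(\mathcal C)\le8$. Then $\mathcal E_{N,b}$ is ample, and $\mathrm{VCD}(\mathcal E_{N,b})\le6N+2b$.*

**Proof.** Let $S$ be shattered by $\mathcal E_{N,b}$, and put $S_i=S\cap\mathcal X_i$. Each $S_i$ is shattered by $\mathcal C$. Let $I$ be the set of indices $i$ for which $\mathcal A$ does not shatter $S_i$.

For each $i\in I$, choose a labelling of $S_i$ that $\mathcal A$ does not realize. Some concept of $\mathcal E_{N,b}$ realizes all these labellings at once. Hence $|I|\le b$, and $|S|\le6N+2b$.

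Now take an $S_i$-cube in $\mathcal C$ for $i\in I$, and an $S_i$-cube in $\mathcal A$ for $i\notin I$. Their free combination is an $S$-cube in $\mathcal E_{N,b}$. ∎

**Lemma 10.** *Let $\mu$ be a distribution on $\mathcal C$ with $p=\mu(\mathcal C\setminus\mathcal A)<1$. Let $\nu$ be the product distribution $\mu^N$ conditioned on $\mathcal E_{N,b}$. Then*
$$\mathrm{ANCTD}_\nu(\mathcal E_{N,b})\ \ge\ N\cdot\mathrm{ANCTD}_\mu(\mathcal C)\cdot\Pr[\mathrm{Bin}(N-1,p)<b].$$

**Proof.** Let $T$ be non-clashing on $\mathcal E_{N,b}$, and draw $C=C_1\cup\dots\cup C_N$ from $\mu^N$. Let $Z_i$ be the number of examples of $T(C)$ over $\mathcal X_i$, with $Z_i=0$ if $C\notin\mathcal E_{N,b}$. Then $\mathbb E_\nu|T(C)|\ge\sum_i\mathbb E Z_i$.

Fix $i$ and condition on all $C_j$ with $j\ne i$. With probability $\Pr[\mathrm{Bin}(N-1,p)<b]$, fewer than $b$ of them lie outside $\mathcal A$. In that case every choice of $C_i\in\mathcal C$ gives a concept of $\mathcal E_{N,b}$. By Remark 3, the examples over $\mathcal X_i$ then define a non-clashing mapping on $\mathcal C$. So the conditional expectation of $Z_i$ is at least $\mathrm{ANCTD}_\mu(\mathcal C)$. ∎

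The next theorem is proved in Section 5. Its threshold $\frac{25}4=\frac78\cdot6+\frac18\cdot8$ would be met by a teacher that spent six examples inside $\mathcal A$ and eight outside.

**Theorem 11.** *There are finite ample classes $\mathcal A\subseteq\mathcal C$ with $\mathrm{VCD}(\mathcal A)\le6$ and $\mathrm{VCD}(\mathcal C)\le8$, and a distribution $\mu$ on $\mathcal C$ with $\mu(\mathcal A)\ge\frac78$, such that $\mathrm{ANCTD}_\mu(\mathcal C)>\frac{25}{4}$.*

**Proof of Theorem 5.** Take the classes of Theorem 11, and write $\mathrm{ANCTD}_\mu(\mathcal C)=\frac{25}4(1+2\varepsilon)$. Put $b(N)=\lceil N/8+N^{2/3}\rceil$. Given a large $d$, let $N$ be the largest integer with $6N+2b(N)\le d$. Then $d=(\frac{25}4+o(1))N$.

By Lemma 9, the class $\mathcal E_{N,b(N)}$ is ample and has VC-dimension at most $d$. Since $p\le\frac18$, Chebyshev's inequality shows that the probability in Lemma 10 tends to 1. Thus
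$$\mathrm{ANCTD}_\nu(\mathcal E_{N,b(N)})\ge(1+2\varepsilon-o(1))\,d .$$
Finally, take the free combination with a powerset to make the VC-dimension exactly $d$. The result is ample and contains $\mathcal E_{N,b(N)}$. By Remark 3, the lower bound persists with the same $\nu$. ∎

## 5. Two Nested Ample Classes on the Klein Bottle

We now prove Theorem 11. Instances will be affine functions on an 8-dimensional space, and concepts will be their sign patterns. The smaller class will come from a 6-dimensional subspace.

### 5.1 Probes

Let $\mathcal F$ be the 9-dimensional space of functions on $\mathbb R^2$ spanned by
$$1,\quad s,\quad s^2,\quad s^3,\quad s^4,\quad t,\quad t^2,\quad 2^{s},\quad 2^{-s}.$$
Let $\Omega\subseteq\mathcal F$ be the open cone of functions whose coefficients of $s^4$, $t^2$, $2^s$ and $2^{-s}$ are all negative.

Let $V$ be the 8-dimensional affine space of linear functionals $\lambda$ on $\mathcal F$ with $\lambda(1)=1$. Writing $f[\lambda]=\lambda(f)$, we identify $\mathcal F$ with the space of all affine functions on $V$. Put
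$$V_0=\{\lambda\in V:\lambda(2^s)=\lambda(2^{-s})=0\},\qquad V_+=\{\lambda\in V:\lambda(2^s)\ge0,\ \lambda(2^{-s})\ge0\}.$$
Then $\dim V_0=6$. Evaluation at $z\in\mathbb R^2$ is a point $\delta_z$ in the interior of $V_+$.

A map $\gamma(s,t)=(\pm s+a,\,t+b)$ acts on $\mathcal F$ by $\gamma f=f\circ\gamma^{-1}$. It acts on $V$ by the rule $(\gamma f)[\gamma\lambda]=f[\lambda]$. These actions preserve $\Omega$, $V_0$ and $V_+$, and $\gamma\delta_z=\delta_{\gamma z}$.

**Definition 12.** Let $(k,W)$ be $(8,V)$ or $(6,V_0)$. A *$k$-probe* is a tuple $(h_0,\dots,h_k)$ of functions in $\mathcal F$ that maps $W$ bijectively onto $\{\xi\in\mathbb R^{k+1}:\sum_i\xi_i=0\}$. Its *centre* is the point of $W$ mapped to $0$. For $0\le j\le k$, its *$j$th cone* is the open set
$$\{\lambda\in V: h_i[\lambda]>0\text{ for all }i\ne j\}.$$

The cones of a 6-probe are also subsets of the whole space $V$. Each probe will give rise to a cluster, and a tight teacher will select one of its cones. The following gadget is constructed in Appendix A.

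**Lemma 13.** *There are an 8-probe $P$ with centre $\delta_{(0,0)}$ and 6-probes $P_2,\dots,P_8$ with the following properties.*

*(a) Cone $0$ of $P$ contains $\delta_{(1,0)}$, and cone $1$ of $P$ contains $\delta_{(-1,0)}$.*

*(b) For $2\le j\le8$, cone $j$ of $P$ contains the centre of $P_j$, and every cone of $P_j$ contains the centre of $P$.*

*(c) Every function of these eight probes lies in $\Omega\cup-\Omega$.*

Fix $\eta>0$ so small that cone $0$ of $P$ also contains $\delta_{(1,\pm\eta)}$ and cone $1$ also contains $\delta_{(-1,\pm\eta)}$. We call the points of $\Lambda=\mathbb Z\times\eta\mathbb Z$ *sites*. The distance between the sites $(i,j\eta)$ and $(i',j'\eta)$ is $\max(|i-i'|,|j-j'|)$. Let $\Gamma$ be the group of maps $(s,t)\mapsto(\pm s+a,t+b)$ with $(a,b)\in\Lambda$.

### 5.2 Locality

Fix a compact set $U\subseteq V_+$ that contains a neighbourhood in $V$ of the centre of $P$, and a neighbourhood in $V_0$ of the centre of each $P_j$. Define the $\Gamma$-invariant convex sets
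$$K=\mathrm{conv}\bigcup_{\gamma\in\Gamma}\gamma U,\qquad K_0=K\cap V_0 .$$

Let $\mathcal H$ be the set of functions $\pm(h-\theta)$, where $h$ is a function of the gadget, $|\theta|\le1$, and the sign is chosen so that the result lies in $\Omega$. For $f\in\mathcal H$ and $\gamma\in\Gamma$, we call $\gamma f$ a *function at the site* $\gamma(0,0)$.

**Lemma 14.** *There is an integer $R\ge1$ such that, whenever $f$ and $f'$ are functions at sites more than $R$ apart, $f+f'<0$ on $K$.*

**Proof.** Let $\lambda\in U$, $f\in\mathcal H$ and $\gamma(0,0)=(a,b)$. Then $(\gamma f)(s,t)=f(\pm(s-a),t-b)$.

The exponential terms contribute at most $0$ to $(\gamma f)[\lambda]$, because $\lambda\in V_+$. Since $\lambda(1)=1$, the polynomial terms contribute
$$c_4a^4+c_2b^2+O(1+|a|^3+|b|),$$
where $c_4,c_2<0$ are the coefficients of $s^4$ and $t^2$ in $f$. These coefficients take finitely many values, and the error term is uniform over $\mathcal H$ and $U$.

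Hence there are $B>0$ and an integer $R\ge 1$ such that $(\gamma f)[\lambda]\le B$ always, and $(\gamma f)[\lambda]<-B$ when $(a,b)$ is more than $R/2$ from the origin. Of two sites more than $R$ apart, at least one is more than $R/2$ from the origin. So $f+f'<0$ on $U$ for $f,f'$ as in the statement. By invariance this holds on every $\gamma U$, and by convexity it holds on $K$. ∎

### 5.3 The classes

Put $L=2R+1$. Let $\Gamma_L\subseteq\Gamma$ be the Klein bottle group generated by
$$\alpha(s,t)=(s+L,\,t),\qquad\beta(s,t)=(-s,\,t+L\eta).$$
Its elements are the maps $(s,t)\mapsto((-1)^vs+uL,\ t+vL\eta)$ with $u,v\in\mathbb Z$. Every element other than the identity moves every site by at least $L$. The $L^2$ sites $(i,j\eta)$ with $0\le i,j<L$ represent the orbits.

**Placing the probes.** Translate the gadget to each of these $L^2$ sites, and transport the copies to all other sites by $\Gamma_L$. Each site now carries one 8-probe and seven 6-probes, and there are $8L^2$ orbits of probes. The following properties hold.

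- **(P1)** The 8-probe at $(a,b)$ has a *right* cone, containing the centres of the 8-probes at $(a+1,b)$ and $(a+1,b\pm\eta)$. It has a *left* cone, containing those at $(a-1,b)$ and $(a-1,b\pm\eta)$. The map $\alpha$ preserves left and right, whereas $\beta$ exchanges them.
- **(P2)** Each of the other seven cones of an 8-probe contains the centre of a 6-probe at the same site. All cones of that 6-probe contain the centre of the 8-probe.

Next, shift one probe from each orbit by a small vector parallel to its space $W$, and move its images under $\Gamma_L$ accordingly. This only adds small constants to its functions. Up to $\Gamma_L$, properties (P1) and (P2) consist of finitely many open conditions, so they persist. For almost all small shifts we also have:

- **(P3)** No function of a probe vanishes at the centre of another probe.

For probes in different orbits, (P3) excludes only countably many hyperplanes of shifts, because each function of a probe is nonconstant on that probe's space $W$. Distinct probes in the same orbit are more than $R$ apart. For them, (P3) follows from Lemma 14, since each centre lies in $K$ and the functions of its own probe vanish there.

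**The instances.** Let $M\ge8$ be arbitrary; note that $L$ has already been fixed. For each probe $Q=(h_0,\dots,h_k)$, each $i$ and each integer $m$ with $|m|\le9M$, create an instance $x=(Q,i,m)$ at the site of $Q$. Associate with it the function
$$f_x=\pm\big(h_i-\rho(m-\theta_x)\big)\in\Omega .$$
Here $\rho>0$ is a small scale, and $\theta_x\in(0,\frac1{10})$ depends only on the $\Gamma_L$-orbit of $x$. Both are chosen below. Set $\ell_i=1$ if the sign is $+$, and $\ell_i=0$ otherwise.

For $n\in G_{k,M}$, let $\varphi_n=-\frac1{k+1}\sum_i n_i\in[0,\frac89]$. Let $\lambda_{Q,n}\in W$ be the point with $h_i[\lambda_{Q,n}]=\rho(n_i+\varphi_n)$ for all $i$. Since $0<\varphi_n+\theta_x<1$,
$$h_i[\lambda_{Q,n}]-\rho(m-\theta_x)\ \text{ is positive if } n_i\ge m,\text{ and negative otherwise.} \tag{3}$$

As $\rho\to0$, the points $\lambda_{Q,n}$ tend to the centre of $Q$. Using (P3), choose $\rho$ so small that the following hold for all choices of the $\theta_x$.

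- Each $f_x$ is a function at the site of $x$, in the sense of Section 5.2.
- Each $\lambda_{Q,n}$ lies in $K$, and hence in $K_0$ if $Q$ is a 6-probe.
- If $Q\ne Q'$ are at most $R$ apart and $x=(Q,i,m)$, then the sign of $h_i-\rho(m-\theta_x)$ at each $\lambda_{Q',n}$ equals the sign of $h_i$ at the centre of $Q'$.

Again there are only finitely many conditions up to $\Gamma_L$.

Finally, choose the $\theta_x$ so that the following holds.

- **(P4)** No nine functions $f_x$ from distinct orbits have a common zero in $V$, and no seven have a common zero in $V_0$.

Almost every choice works. The linear parts of nine affine functions on $V$, or of seven on $V_0$, are linearly dependent. A common zero therefore imposes a nontrivial affine equation on their parameters $\theta_x$, and there are only countably many such equations.

**The concepts.** Let $\tilde{\mathcal X}$ be the set of all instances. Our domain is the finite set of orbits $\mathcal X=\tilde{\mathcal X}/\Gamma_L$, with projection $\pi:\tilde{\mathcal X}\to\mathcal X$.

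A point $\lambda$ *cuts out* a set $c\subseteq\tilde{\mathcal X}$ if $f_x[\lambda]\ge0$ for all $x\in c$ and $f_x[\lambda]\le0$ for all $x\notin c$. Define
$$\mathcal C=\{\pi(c): c\text{ is cut out by a point of }K\},\qquad \mathcal A=\{\pi(c): c\text{ is cut out by a point of }K_0\}.$$

By Lemma 14, any two elements of such a set $c$ are at most $R$ apart. Distinct instances in the same orbit are more than $2R$ apart. Consequently:
$$\text{if $x$ is within distance $R$ of some element of $c$, then }\ x\in c\iff\pi(x)\in\pi(c). \tag{4}$$

**Lemma 15.** *The classes $\mathcal A\subseteq\mathcal C$ are ample, with $\mathrm{VCD}(\mathcal A)\le6$ and $\mathrm{VCD}(\mathcal C)\le8$.*

**Proof.** We treat $\mathcal C$. The proof for $\mathcal A$ is the same, with $K_0$ in place of $K$ and 6 in place of 8.

Let $S\neq\emptyset$ be shattered. Some concept $\pi(c)$ contains $S$, so $S$ has a set of representatives $\tilde S\subseteq c$. The elements of $\tilde S$ are at most $R$ apart.

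For each $Y\subseteq\tilde S$, choose a set $c_Y$, cut out by some $\lambda_Y\in K$, with $\pi(c_Y)\cap S=\pi(Y)$. If $Y\ne\emptyset$, apply an element of $\Gamma_L$ to $c_Y$ and $\lambda_Y$ so that $c_Y$ contains an element of $Y$. Then $c_Y\cap\tilde S=Y$ by (4). For $Y=\emptyset$ this equality is automatic.

The vectors $(f_x[\lambda_Y])_{x\in\tilde S}$ thus meet every closed orthant of $\mathbb R^{\tilde S}$. No linear functional is positive on all of them, so their convex hull contains $0$. Since $K$ is convex, there is a point $\lambda\in K$ with $f_x[\lambda]=0$ for all $x\in\tilde S$. By (P4), $|S|\le8$.

Let $c_0=\{x:f_x[\lambda]>0\}$. The point $\lambda$ cuts out $c_0\cup Y$ for every $Y\subseteq\tilde S$. In particular, $c_0\cup\tilde S$ has diameter at most $R$, so $\pi$ is injective on it. The concepts $\pi(c_0\cup Y)$ therefore form an $S$-cube in $\mathcal C$. ∎

### 5.4 No teacher is tight on all clusters

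By (3), some instance of $Q$ has a positive value at $\lambda_{Q,n}$. By Lemma 14, all instances more than $R$ away from $Q$ then have negative values there. The signs of the remaining instances are nonzero, and are given by (3) and the choice of $\rho$. So $\lambda_{Q,n}$ cuts out a unique set $c_{Q,n}$, and this set contains an instance of $Q$.

Put $C_{Q,n}=\pi(c_{Q,n})$. This concept depends only on $n$ and the orbit of $Q$.

**Lemma 16.** *Let $Q$ be a $k$-probe.*

*(a) The concepts $C_{Q,n}$ form a $(k,M)$-cluster in $\mathcal C$, with instances $x_{i,m}=\pi(Q,i,m)$ and labels $\ell_i$. If $k=6$, this cluster lies in $\mathcal A$.*

*(b) Let $Q'\ne Q$ be a probe within distance 1 of $Q$ whose centre lies in cone $j$ of $Q$. Then every concept in the cluster of $Q'$ is consistent with all examples $(x_{i,m},\ell_i)$ with $i\ne j$. Moreover, the two clusters are disjoint.*

**Proof.** (a) The labels on the $x_{i,m}$ are correct by (3) and (4). The membership of any instance of another probe in $c_{Q,n}$ does not depend on $n$. If $k=6$, then $\lambda_{Q,n}\in K_0$.

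(b) By (4) and the choice of $\rho$, every $C_{Q',n}$ gives $x_{i,m}$ the label $\ell_i$ exactly when $h_i$ is positive at the centre of $Q'$. This is the case for all $i\neq j$. It also follows that $C_{Q',n}$ is constant on the instances $x_{0,m}$, whereas every concept in the cluster of $Q$ takes both labels there. ∎

**Lemma 17.** *No non-clashing teacher mapping on $\mathcal C$ is tight on all $8L^2$ clusters.*

**Proof.** Suppose that $T$ is such a mapping. For each orbit of probes, choose a top element $n$ with $T(C_{Q,n})\subsetneq F_n$, and an index $j$ whose example is missing from $T(C_{Q,n})$. We say that every probe $Q$ in this orbit *selects* its $j$th cone.

Two distinct probes within distance 1 cannot each select a cone containing the other's centre. Otherwise their chosen concepts would clash, by Lemma 16(b).

By (P2), it follows that every 8-probe selects its left or its right cone. Suppose that the 8-probe at a site $z=(a,b)$ selects right. By (P1), the 8-probes at $(a+1,b)$ and $(a+1,b\pm\eta)$ cannot select left, so they select right. By induction, the 8-probe at $(a+i,\,b+j\eta)$ selects right whenever $|j|\le i$. For large $u$, this includes the site
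$$\alpha^u\beta z=(uL-a,\ b+L\eta).$$

But the cone selected at $\alpha^u\beta z$ is the image under $\alpha^u\beta$ of the cone selected at $z$. By (P1), this is a left cone, a contradiction. If the 8-probe at $z$ selects left, the same argument applies with $\alpha^{-u}\beta$. ∎

**Proof of Theorem 11.** Let $\mu$ choose one of the $8L^2$ clusters uniformly, and then a uniform concept in it. Seven eighths of the clusters come from 6-probes, so $\mu(\mathcal A)\ge\frac78$. By Lemmas 7 and 17, every non-clashing $T$ satisfies
$$\mathbb E_\mu|T(C)|\ \ge\ \frac78\cdot6+\frac18\cdot8+\frac1{8L^2}\cdot\frac1{18}-O(1/M)\ =\ \frac{25}4+\frac1{144L^2}-O(1/M).$$
Since $L$ does not depend on $M$, this exceeds $\frac{25}4$ for large $M$. Lemma 15 supplies the remaining claims. ∎

## 6. Relation to Other Learning-theoretic Parameters

Throughout this section, $\mathcal E$ is an ample class of VC-dimension $d$ given by Theorem 5.

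### 6.1 Representation maps and maximum classes

A representation map for an ample class is a bijection $r$ from its concepts to its shattered sets such that distinct concepts $C,C'$ disagree somewhere on $r(C)\cup r(C')$. Labelling $r(C)$ according to $C$ gives a non-clashing teacher mapping that uses at most VCD examples per concept. Chalopin et al. (2022, Theorem 5.1) proved that every finite maximum class has a representation map.

**Corollary 18.** *The class $\mathcal E$ has no representation map. Every finite maximum class containing $\mathcal E$ has VC-dimension at least $(1+\varepsilon)d$.*

**Proof.** A representation map would give $\mathrm{NCTD}(\mathcal E)\le d$. If $\mathcal M\supseteq\mathcal E$ is maximum, then $\mathrm{NCTD}(\mathcal E)\le\mathrm{NCTD}(\mathcal M)\le\mathrm{VCD}(\mathcal M)$. ∎

**Remark 19.** Teaching several concepts at once can save examples, since NCTD is sometimes strictly sub-additive under free combination. This does not close the gap here. The free combination of $r$ copies of $\mathcal E$ has VC-dimension $rd$. By Lemma 10, applied with $\mathcal A=\mathcal C=\mathcal E$, its NCTD is at least $(1+\varepsilon)rd$.

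### 6.2 Sample compression

A labelled compression scheme maps each realizable sample $S$ to a subsample $\kappa(S)$, possibly together with side information. From these it reconstructs a hypothesis $h_S$ consistent with $S$. The scheme is *stable* if $h_{S'}=h_S$ whenever $\kappa(S)\subseteq S'\subseteq S$ (Bousquet et al., 2020; Hanneke and Kontorovich, 2021). Stable schemes are known to yield non-clashing teachers (see Benevides et al., 2026, Proposition 2); we repeat the short argument.

**Corollary 20.** *The class $\mathcal E$ has a labelled compression scheme of size $d$. Every stable scheme for $\mathcal E$ retains at least $(1+\varepsilon)d$ examples on some sample, even with unlimited side information and hypotheses outside $\mathcal E$.*

**Proof.** The first statement is the theorem of Moran and Warmuth (2016). For the second, let $T(C)$ be the compression of the fully labelled domain of $C$. If $C$ and $C'$ are both consistent with $S'=T(C)\cup T(C')$, then stability gives $C=h_{S'}=C'$. So $T$ is non-clashing, and Theorem 5 applies. ∎

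## 7. Conclusions

Ample classes can always be compressed to VCD labelled examples, but they cannot always be taught with that many examples without collusion. The shortfall is a constant fraction of the VC-dimension. It remains when the cost is averaged over target concepts or amortized over independent teaching tasks.

The constant is small. The proof gives any $\varepsilon<1/(900L^2)$, and we have not estimated $L$. Our result also does not bound the size of unlabelled compression schemes that are not stable. The main open question is the order of growth: the largest NCTD of an ample class of VC-dimension $d$ lies between $(1+\varepsilon)d$ and $O(d^2)$, and we do not know whether it is linear.

## References

F. Benevides, A. da Cunha, A. Ibiapina and R. Fernandes Moura. Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318, 2026.

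O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

J. Chalopin, V. Chepoi, S. Moran and M. K. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. *J. Comput. System Sci.*, 127:1–28, 2022. Numbering as in arXiv:1812.02099.

A. M. Duval, B. Goeckner, C. J. Klivans and J. L. Martin. A non-partitionable Cohen–Macaulay simplicial complex. *Adv. Math.*, 299:381–395, 2016.

S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *J. Comput. System Sci.*, 52:255–267, 1996.

K. Guan. Ample classes of VC dimension 3 have unlabeled sample compression schemes of size 3. arXiv:2612.41877, 2026.

S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *ALT*, 2021.

S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

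L. Hu, R. Wu, T. Li and L. Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. In *COLT*, 2017.

D. Kirkpatrick, H. U. Simon and S. Zilles. Optimal collusion-free teaching. In *ALT*, 2019. Extended version: arXiv:1903.04012.

D. Kuzmin and M. K. Warmuth. Unlabeled compression schemes for maximum classes. *J. Mach. Learn. Res.*, 8:2047–2081, 2007.

J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific J. Math.*, 104:155–173, 1983.

S. Moran and M. K. Warmuth. Labeled compression schemes for extremal classes. In *ALT*, 2016.

## Appendix A. Proof of Lemma 13

We first obtain properties (a) and (b). We then obtain (c) by an affine change of coordinates.

Put $q=\delta_{(0,0)}$, $u_0=\delta_{(1,0)}$ and $u_1=\delta_{(-1,0)}$. The functional $5q-2u_0-2u_1$ takes the value $1$ on the constant function $1$, and the value $5-4-1=0$ on $2^s$ and on $2^{-s}$. It therefore lies in $V_0$. Choose an affine basis $u_2,\dots,u_8$ of $V_0$ with this point as its barycentre.

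The pair of functions $(2^s,2^{-s})$ vanishes on $V_0$. At $u_0$ and $u_1$ it takes the linearly independent values $(2,\frac12)$ and $(\frac12,2)$. Hence $u_0,\dots,u_8$ is an affine basis of $V$, and
$$q=\tfrac25u_0+\tfrac25u_1+\tfrac1{35}(u_2+\dots+u_8).$$

Let $b_0,\dots,b_8\in\mathcal F$ be the barycentric coordinate functions of this basis, and set $h_i=b_i[q]-b_i$. These functions form an 8-probe with centre $q$. For $i\ne j$ we have $h_i[u_j]=b_i[q]>0$, so $u_j$ lies in cone $j$.

The functions $h_2,\dots,h_8$ are nonconstant on $V_0$, while $h_0$ and $h_1$ are constant there. The function $t\in\mathcal F$ vanishes at $q$ and is nonconstant on $V_0$. Replace $h_0$ and $h_1$ by $h_0+\sigma t$ and $h_1-\sigma t$, for a small $\sigma>0$. We obtain an 8-probe $P$ with centre $q$ whose $j$th cone still contains $u_j$, and whose functions are all nonconstant on $V_0$.

For $2\le j\le8$, choose seven affine functions on $V_0$ that map $V_0$ bijectively onto $\{\xi\in\mathbb R^7:\sum_i\xi_i=0\}$ and vanish at $u_j$. Since $q\notin V_0$, each extends to an affine function on $V$ with value $1$ at $q$. The extensions form a 6-probe $P_j$ with centre $u_j$, all of whose cones contain $q$. This establishes (a) and (b).

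For (c), consider
$$f^*=2+\tfrac32s^2-s^4-t^2-2^s-2^{-s}\ \in\ \Omega .$$
This function vanishes at $q$, $u_0$ and $u_1$. Like each of the finitely many functions of our probes, it is nonconstant on $V_0$. We can therefore choose a vector $v$ parallel to $V_0$ such that $v(f^*)>0$ and $v(h)\ne0$ for every function $h$ of the probes.

For $r>0$, define
$$\Phi(\lambda)=\lambda+r\,f^*[\lambda]\,v .$$
The linear part of $\Phi$ has determinant $1+r\,v(f^*)>0$. So $\Phi$ is an affine bijection of $V$. It maps $V_0$ onto itself and fixes $q$, $u_0$ and $u_1$.

Replace every function $h$ of the probes by
$$h\circ\Phi=h+r\,v(h)\,f^*.$$
The results are again probes, whose centres and cones are the preimages under $\Phi$ of the old ones. Thus (a) and (b) are preserved. Since $\Omega$ is an open cone containing $f^*$ and $v(h)\neq0$, all the new functions lie in $\Omega\cup-\Omega$ once $r$ is large enough. This establishes (c). ∎
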